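# Learnability of Counter Free Languages Inside a Regular Language Is Decidable from Threshold Four On

Claude

*Autonomous unpublished manuscript*

Fix a finite alphabet $A$ and $k\in\mathbb N$. Let $\sim_k$ be the least congruence on $A^*$ with $x^k\sim_k x^{k+1}$ for all words $x$. A language is **counter free of threshold $k$** if it is a union of $\sim_k$-classes, and $\mathbb{RQ}_k(A)$ denotes the class of regular languages of this kind. Given a nonempty regular language $U$, the **universe**, put
$$\mathbb{RQ}_k(A)|U:=\{L\cap U: L\in\mathbb{RQ}_k(A)\}.$$
This is the class facing a learner who knows in advance that only words of $U$ can occur.

A **text** for a nonempty language is an infinite sequence listing exactly its words. A class is **learnable** if some computable map from finite sequences of words to automata converges, on every text for a member of the class, to an automaton for that member.

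Prompted by Kornai's thesis that natural languages are regular and counter free of threshold 4, Kracht [9] classified the pairs $(A,k)$ for which $\mathbb{RQ}_k(A)$ is learnable. This is the case $U=A^*$. Much is known about the congruence itself. Its classes are regular for $k\ge6$ (McCammond [10]), $k\ge5$ (de Luca and Varricchio [3]), $k\ge4$ (do Lago [4]) and $k\ge3$ (Guba [8]). For $k=2$ even the word problem is open; see [5, 12]. These results concern one class at a time, and do not say when an infinite language meets only finitely many classes.

In this note we extend the classification to all regular universes and all $k\ge4$. Let $U$ be accepted by a nondeterministic automaton with $n$ states. We show that $\mathbb{RQ}_k(A)|U$ is learnable exactly if every word of $U$ is equivalent to one of length below $1500k^2n$, and that this can be decided in polynomial time. To our knowledge decidability is new. For $k=2,3$ we obtain a criterion but no algorithm. We also correct two entries of [9, Theorem 9]: the class $\mathbb{RQ}_2(A)$ is not learnable when $|A|=2$, and $\mathbb{RQ}_1(A)$ is always learnable.

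**Definition 1** *A **telltale** for a member $L$ of a class is a finite $D\subseteq L$ such that no member $M$ satisfies $D\subseteq M\subsetneq L$.*

By Angluin's theorem [1], every member of a learnable class has a telltale.

**Lemma 2** *For every $k$ the following are equivalent: $\mathbb{RQ}_k(A)|U$ is learnable; $U$ has a telltale in it; it is finite.*

**Proof.** The class is a Boolean algebra with top element $U$. Let $D$ be a telltale for $U$. If members $M,M'$ agree on $D$, then $U-(M\triangle M')$ is a member containing $D$, so $M=M'$. Hence the class is finite. A finite class is learned by guessing the least member that contains the previous guess and the new word. □

We first settle $U=A^*$. Over two letters there are infinitely many counter free languages of threshold 2 [2], but we need regular ones. Cutting at double letters is a familiar device here (see [12]).

**Lemma 3** *$\mathbb{RQ}_2(\{\mathtt a,\mathtt b\})$ is infinite.*

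**Proof.** Cut a word between every two equal adjacent letters, and ignore pieces of length 1 when speaking of adjacency. Call a piece **big** if its length is at least 4. Its **type** is the pair of its first and last letters. Let $W$ be the set of words with no piece of length 3 and no two adjacent big pieces. Let $\Phi(w)$ be the sequence of types of the big pieces of $w$.

Compare $w=\alpha x^2\beta$ with $w'=\alpha x^3\beta$. We claim that $w\in W$ iff $w'\in W$, and that in this case $\Phi(w')$ equals $\Phi(w)$ or arises from it by a replacement $utu\to ututu$ with $|t|\le1$.

If $x$ is a letter, or alternating of even length, neither membership nor $\Phi$ changes. If $x$ is alternating of odd length at least 3, neither word is in $W$. Otherwise $x=fvl$, where $f$ and $l$ are its first and last pieces. Then $w'$ arises by replacing $vTv$ with $vTvTv$, where $T$ consists of the one or two pieces of $lf$. The same pieces and adjacencies occur in both words, except that two copies of $T$ become adjacent if $v$ has only pieces of length 1.

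In that event $l$ begins with the last letter of $f$, so $T$ has odd length if it is a single piece. Thus, if the new adjacency is between big pieces, one of $f,l$ has length at least 3. Then already in $w$ a big piece of $T$ is adjacent to a piece of length at least 3, and $w\notin W$. Finally, if $w\in W$ then $T$ has at most one big piece. This proves the claim.

By Pansiot [11] there is an infinite word $\xi_1\xi_2\cdots$ over the four types with no factor of exponent above $7/5$. A factor $utu$ of a word in $\xi_1^+\cdots\xi_m^+$, with $u$ nonempty and $|t|\le1$, must be a power of one letter. Otherwise collapsing repeated letters would give a factor of exponent at least $3/2$. So the regular languages
$$\{w\in W:\Phi(w)\in\xi_1^+\cdots\xi_m^+\}\qquad(m\ge1)$$
have threshold 2. They are disjoint. They are nonempty, because any two big pieces can be joined by one or two pieces of length 2. □

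From now until the final theorem let $k\ge4$, and write $\sim$ for $\sim_k$. A word $u$ **divides** $w$ if $w\sim\alpha u\beta$ for some $\alpha,\beta$.

We need normal forms. The construction in Definition 4, and the confluence and finiteness statements in Lemmas 8 and 9, are essentially those of Guba [8] and do Lago [4]. We give proofs because the later argument needs numerical estimates. All notions have mirror images. In calculations, a cycle, word or interval stands for its length.

A **cycle** $y$ is a conjugacy class of primitive words, and $y^\omega$ is the corresponding two-sided infinite word. Its finite factors are called **$y$-periodic**. A **$y$-stretch** in a word is a maximal $y$-periodic interval. A $y$-periodic word of length at least $|y|$ occurs in $y^\omega$ in only one phase, so distinct $y$-stretches share fewer than $|y|$ letters. By Fine and Wilf [6], a word that is periodic for two distinct cycles $y,z$ is shorter than $|y|+|z|$.

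Let $w\ne y$ be cycles, and let $I,J$ be $w$-stretches of $y^\omega$ of length at least $|w|$ that are not translates of each other. Placing $J$ between two consecutive translates of $I$ gives
$$|I|+|J|<|y|+2|w|. \tag{1}$$

**Definition 4** *We proceed by induction on the length of a cycle $z$.*

- *$z$ is **active** if $z^\omega$ contains no $y$-long word with $y$ shorter than $z$. The remaining clauses apply to active $z$.*
- *A $z$-periodic word is **$z$-full** if it can be extended to a $z$-periodic word of length at least $k|z|$ by repeatedly adding, on either side, a letter that prolongs the current word through a shorter cycle.*
- *A letter $a$ **prolongs** $u$ on the right **through** $z$ if $u$ has a $z$-full suffix $e$ such that $ea$ is $z$-periodic.*
- *A $z$-periodic word is **$z$-long** if deleting its last $|z|$ letters leaves a $z$-full word.*

*A word $q$ is a **tail** of $u$ if each letter of $q$ prolongs the part of $uq$ before it. A word is **reduced** if it has no long factor.*

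**Lemma 5** *Let $z$ be active.*

(a) *Every $z$-full word is longer than $(k-0.98)|z|\ge3.02|z|$. A $z$-periodic word containing a $z$-full word is $z$-full.*

(b) *If $y$ is shorter than $z$ and $z^\omega$ contains a $y$-full word, then $|y|<\frac49|z|$.*

(c) *If $uq$ is $z$-periodic and $q$ is a tail of $u$ through cycles shorter than $z$, then $|q|<0.49|z|$.*

Part (a) and the theorem of Fine and Wilf give a fact we use constantly:

$(*)$ If a $y$-full word is $z$-periodic and $y\ne z$, then $y$ is shorter than $z$.

**Lemma 6** *Consider only cycles shorter than some $N\le\infty$. Let $q$ be a nonempty tail of $u$, and let $uq$ have no long factor. Then $q=q_1\cdots q_r$, and there are cycles $y_1,\dots,y_r$ with the following properties.*

- *$0<|q_i|<|y_i|$, and $y_i$ is the longest cycle through which a letter of $q_i$ prolongs.*
- *$uq_1\cdots q_{i-1}$ has a $y_i$-full suffix $e_i$ such that $e_iq_i$ is $y_i$-periodic.*
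- *$|y_{i+1}|<\frac49|y_i|$, the word $e_{i+1}$ is a suffix of $e_iq_i$, and the first letter of $q_{i+1}$ breaks the period $y_i$.*

*In particular $|q|<1.8|y_1|$ and $|q_2\cdots q_r|<0.8|y_1|$.*

**Lemma 7** *Let $y$ be active and let $v$ be $y$-periodic. Let $q$ be a nonempty tail of $v$ through shorter cycles, such that $vq$ has no long factor for these cycles and the first letter of $q$ breaks the period $y$. Suppose the last $o\ge0$ letters of $v$, followed by $q$, form a $y$-periodic word. Then $o<|y|$, and either $|q|<0.45|y|$ or $o+|q|<|y|$.*

We prove the three lemmas by a joint induction. Lemmas 6 and 7 use Lemma 5 only for the cycles they mention. Lemma 5 for $z$ uses them only for shorter cycles.

**Proof of Lemma 6.** Assign to each letter of $q$ the longest cycle through which it prolongs. Suppose $a$ is assigned $y$, with witness $e$, and the next letter is assigned $y'\ne y$, with witness $e'$.

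If $ea$ were a suffix of $e'=e''a$, then $y'$ would be longer than $y$ by $(*)$. The word $e''$ would be $y'$-full by definition, so $a$ would prolong through $y'$, a contradiction. Hence $e'$ is a suffix of $ea$, and $y'<\frac49y$ by $(*)$ and Lemma 5(b).

Consecutive letters assigned the same cycle $y$ continue the same stretch, and $|y|$ of them would create a long factor. Now group the letters by their cycles and sum the geometric series. □

**Proof of Lemma 7.** We have $o<y$ because the period is broken. Apply Lemma 6 and put $w=y_1$, so that $w<\frac49y$. If $r=1$ then $q<0.45y$.

Let $r\ge2$, and let $g$ consist of the last $\min(o,|e_1|)$ letters of $v$. If $|gq_1|<w$, then $o+q<1.8w<y$. Otherwise $y^\omega$ has a $w$-stretch $I$ ending with $e_1$ and a $w$-stretch $J$ ending with $gq_1$. They end in different phases of $w$, since $0<q_1<w$. As $I>3w$, inequality (1) gives $J<y-w$. If $g=e_1$, then $w<y/4$ and $q<1.8w<0.45y$. If not, $o+q<(y-w)+0.8w<y$. □

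**Proof of Lemma 5.** (b) Suppose $y\ge\frac49z$. By Fine and Wilf, $(k-0.98)y<y+z$. So $k=4$, and $t:=z-2y$ satisfies $0<t\le y/4$.

Choose coordinates in $z^\omega$ so that $[0,3y]$ and $[z,z+3y]$ are $y$-periodic. Their overlap $[z,3y]$ carries the same word as $[2y,3y-t]$ and as $[z+t,z+y]$. Hence $[2y,3y]$ and $[z,z+y]$ have period $t$. So does their union, whose length is $y+t\ge5t$. Thus $z^\omega$ contains $x^5$ for a shorter cycle $x$. If $x$ is active, $x^5$ is long. If not, $x^\omega$ contains a long word for a still shorter cycle, and by Fine and Wilf this word fits into $x^3$. Either way $z$ is not active.

(c) Apply Lemma 6. Write $y=y_1$, $q=q_1\tau$, $S=e_1q_1$ and $o=S-z$. Then $o<y$ and $z>3y+q_1-o$. We claim that $\tau<0.45y$ or $o+\tau<y$. This is clear if $\tau$ is empty or $o<0$. Otherwise the translate of $S$ by $z$ covers the last $o$ letters of $S$ and all of $\tau$, and Lemma 7 applies. In the two cases we obtain, respectively,
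$$\frac qz<\frac{q_1+0.45y}{2y+q_1}<\frac{1.45}3,\qquad \frac qz<\frac{q}{2y+q}<\frac{1.8}{3.8}.$$
Both bounds are below $0.49$.

(a) By (c), fewer than $0.49z$ letters are added on each side in the definition of fullness. In particular a full word determines its phase, so the same prolongations serve for any $z$-periodic word containing it. □

To **shorten** a $y$-long factor is to delete $|y|$ consecutive letters from it. The result does not depend on which ones are deleted.

**Lemma 8** *For every $N\le\infty$, shortening by cycles of length below $N$ is confluent. For $N=\infty$ it generates $\sim$. If $q$ is a tail of $u$, then $uq$ divides $u$.*

**Proof.** Shortening terminates, and its result depends only on the stretch in which it is applied. Consider distinct long stretches $R,R'$ for cycles $z,y$ with $|y|\le|z|$. Neither contains the other, by $(*)$ and because $z$ is active. They share fewer than $2z$ letters. Say $R$ starts first.

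Deleting the first $z$ letters of $R$ leaves $R'$ intact. Deleting the last $y$ letters of $R'$ either leaves $R$ intact, or removes from its end letters that prolong through the shorter cycle $y$. In both cases what remains of $R$ is long. So the two deletions commute, and confluence follows.

Next let $st$ be $z$-long with $|t|=z$. We show $st\sim s$ by induction on $|z|$ and on the number of prolongations that make $s$ full. This is clear if $s\ge kz$. Otherwise, up to symmetry, the first prolongation adds a letter $a$ on the right through a shorter cycle, with witness $e$. By induction $e\sim eav$ for some $v$, and $sta\sim sa$. Both $s$ and $st$ end in $e$, so $st\sim stav\sim sav\sim s$. Relations of the form $e\sim eav$ also give the assertion about tails.

Let $\equiv$ be the congruence generated by shortening. We show $x^k\equiv x^{k+1}$ by induction on $|x|$. We may assume that $x$ is primitive and not active. Then $x^\omega$ contains a $y$-long word $l$ with $4y<l<x+y$. There are three cases.

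- If $l$ lies within $x$, then $x$ is equivalent to a shorter word.
- If $l$ crosses one boundary between copies of $x$, at least $y$ of its letters lie on one side, say the left. Write $x=x_0t$ with $|t|=y$. Then $xx\equiv x_0x$, so $x^j\equiv x_0^jt$.
- Otherwise $l=\alpha x\beta$ with $|\alpha\beta|<y$. Write $x=x_0t=t'x_0$ with $|t|=y$. The word $x_0$ still begins with $\beta$ and ends with $\alpha$. So all inner copies of $x$ can be shortened, and $x^j\equiv t'x_0^jt$ for $j\ge2$.

In each case the induction hypothesis finishes the proof. □

Write $\hat u$ for the unique reduced word equivalent to $u$. Let $u$ be reduced and let $a$ be a letter. Then $\widehat{ua}$ is either $ua$, or the prefix of $u$ obtained by shortening a $y$-long suffix of $ua$. We call the latter step a **return through $y$**. Every letter it removes prolongs through $y$.

**Lemma 9** *For all $u,v$ we have $\hat u=v_0q$, where $v_0$ is a prefix of $\widehat{uv}$ and $q$ is a tail of $v_0$. If $u$ divides a nonempty word $w$, then $|\hat u|<3|\hat w|$. Every $\sim$-class is regular.*

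**Proof.** Append $v$ to $\hat u$ letter by letter, reducing each time, and let $v_0$ be the shortest word met. It is a prefix of all the words met, and every later letter of $\hat u$ is removed by a return. Lemma 6 gives $q\le0.6v_0$. Applying this on both sides yields $|\hat u|\le1.6^2|\hat w|$. So the divisors of $w$ form finitely many classes, and identifying all other words gives a finite monoid recognising the class of $w$. □

We now show that an active cycle can be told apart from shorter ones by a word noticeably shorter than one period. Fix an active cycle $z$.

**Definition 10** *A **run** is a $y$-full $y$-stretch of $z^\omega$, where $y$ is shorter than $z$. Its **hull** is obtained by adding the longest left and right tails through cycles shorter than $y$. A run is **principal** if none of its $y$-full factors lies in a run of a longer cycle.*

By Lemmas 5 and 6 each of these tails is shorter than $0.8|y|$. A run is not long, so its hull is shorter than $(k+3)|y|$.

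Suppose a run $W$ has a full factor inside a run $R$ of a longer cycle. Then the letters of the hull of $W$ outside $R$ prolong through cycles shorter than that of $R$. Consequently every hull lies in the hull of a principal run.

**Lemma 11** *Let $R$ be a run with cycle $y$. Let $\pi$ be an interval of $z^\omega$, shorter than $z$, that divides $y^k$ and shares at least $1.5|y|$ letters with $R$. Then $\pi$ lies in the hull of $R$.*

**Proof.** Treating the two sides separately, we may assume that $\pi$ ends inside $R$. Note that $\pi$ is reduced. Let $y^k\sim\alpha\pi\beta$. The reduced form of $y^k$ is $y$-periodic. So by Lemma 9, $\widehat{\alpha\pi}=vq$, where $v$ is the longest $y$-periodic prefix and $q$ is a tail of $v$. By $(*)$ and Lemma 6, the cycles of $q$ are shorter than $y$, and $q<0.8y$. By the mirror image of Lemma 9, $\pi=p\sigma$, where $\sigma$ is a suffix of $vq$ and $p$ is a left tail of $\sigma$.

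We claim that $\sigma$ lies in $R$. This is clear if $\sigma<1.5y$. Otherwise $vq$ has a $y$-periodic suffix of length at least $1.5y$, and Lemma 7 forces $q$ to be empty. Then $\sigma$ is $y$-periodic and shares at least $y$ letters with $R$, which proves the claim.

By $(*)$, the first cycle of $p$ is $y$ or is shorter. The letters of $p$ that prolong through $y$ lie in $R$, and the others prolong through shorter cycles. □

**Lemma 12** *The hulls of distinct principal runs, with cycles $y$ and $y'$, share fewer than $|z|-0.02\max(|y|,|y'|)$ letters.*

**Proof.** Neither run contains the other. Let $R$, with cycle $y$, start before $R'$. Let $C$ be the end position of $R$ minus the start position of $R'$; it may be negative. Let $\tau$ be the right tail in the hull of $R$, and $\tau'$ the left tail in the hull of $R'$. It suffices to bound $\Theta=C+\tau+\tau'$.

Suppose first that the cycles coincide. If $C<0$ then $\Theta<1.6y$. Otherwise $C<y$, and Lemma 7 applies to each nonempty tail, giving $\Theta<1.9y$. Since $z>2.25y$, we are done.

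Now let the cycles differ, so that $C<y+y'$. We claim that
$$\tau<0.49y'\quad\text{or}\quad C+\tau<y'+0.8y. \tag{2}$$
Assume $\tau$ is nonempty and decompose it by Lemma 6. Put $w=y_1$, and let $W$ be the run containing $e_1q_1$. As $e_1$ lies in $R$, the run $W$ is not principal, so $W\ne R'$.

If $e_1$ lies in $R'$, then $w$ is shorter than $y'$. The tail $\tau$ cannot reach the end of $R'$, since then $R\cap R'$ would be $y'$-full and $R'$ would not be principal. So $\tau<0.49y'$ by Lemma 5(c).

If $e_1$ does not lie in $R'$, then $R'$ starts after $W$. Being principal, it also ends after $W$. Hence $C+q_1<y'+w$, and $C+\tau<y'+1.8w<y'+0.8y$. This proves (2).

From (2) and its mirror image,
$$\Theta<\max\{1.49(y+y'),\ 1.8y+0.8y',\ 0.8y+1.8y'\}.$$
This bound is symmetric, so assume $y\ge y'$. It is then at most $2y+y'-0.02y$, and it remains to show that $z\ge2y+y'$.

Translate $R'$ so that it starts between $R$ and $R+z$. Let $C_1$ and $C_2$ be its overlaps with these two runs, counted negatively if there is a gap. Then $z=R+R'-C_1-C_2$. If $C_1+C_2\le y+2y'$ we are done, because $R>3y$ and $R'>3y'$.

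Otherwise both overlaps exceed $y'$, since each is less than $y+y'$. Viewed in the periodic extension $y^\omega$ of $R$, they are $y'$-stretches. By (1) they are translates, so they are the same word, of a length $C_0$ with $y'<C_0<2y$. Both $R$ and $R'$ begin and end with this word. Thus $R-C_0$ is a multiple of $y$ exceeding $y$, and $R'-C_0$ is a positive multiple of $y'$. Their sum is $z$. □

**Lemma 13** *Let $n\ge1$ and $|z|\ge500kn$. Then some $z$-periodic word of length $|z|-n$ divides no power $y^k$ with $y$ the cycle of a run.*

**Proof.** Suppose not. Let $\pi$ be an interval of length $z-n$, and let it divide $y^k$. Lemma 9 gives $z-n<3ky$, so $y>166n$.

The translates of $\pi$ cover $z^\omega$ except for gaps of $n$ letters. A run of $y$ is longer than $3.02y$, so it shares at least $1.5y$ letters with one of them. By Lemma 11, $\pi$ lies in a hull, and hence in the hull of a principal run. The cycle of that run is longer than $(z-n)/(k+3)>166n$.

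Hulls are finite. So two such intervals, one letter apart, lie in the hulls of distinct principal runs. These hulls share at least $z-n-1$ letters, contradicting Lemma 12. □

We turn to automata, which may be nondeterministic but have no empty transitions. The **reading graph** of an automaton has as vertices the pairs $(s,u)$ of a state and a reduced word. For each transition $s\xrightarrow{a}s'$ it has an edge from $(s,u)$ to $(s',\widehat{ua})$.

**Lemma 14** *Let $u$ have a $y$-full suffix, and let $f$ be its longest $y$-periodic suffix. Suppose a walk in the reading graph visits only words $uq$ with $q$ a tail of $u$, and that all these tails and all returns of the walk use cycles no longer than $y$. Then its steps remain valid with $f$ in place of $u$, and its label divides $y^k$.*

**Proof.** By $(*)$ and the choice of $f$, a full word for such a cycle cannot begin before $f$ and end at or after the end of $f$. So the steps remain valid. The label therefore divides some $fq$, which divides $f$ by Lemma 8, and $f$ divides $y^k$. □

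**Lemma 15** *Suppose the path labels of a strongly connected automaton with $n$ states meet only finitely many classes. Then the reduced form of every path label is shorter than $1500k^2n$.*

**Proof.** We may assume that there is a transition. From a vertex $(s,\epsilon)$ only finitely many vertices can be reached. Among them choose a strongly connected set $\Omega$ that no edge leaves. Every state occurs in $\Omega$. Let $z$ be a longest cycle of a return in $\Omega$, and let $u_0$ be a shortest word in $\Omega$. Every word of $\Omega$ has the form $u_0q$. Each letter of $q$ is removed on the way back to $u_0$, so $q$ is a tail through cycles no longer than $z$.

A return through $z$ lands on a word ending in a $z$-full word, and this word must be $u_0$. Otherwise its last letter would prolong through a cycle no longer than $z$. By $(*)$ and Definition 4 a $z$-full word would then end one letter earlier, so the word before the return would not have been reduced. In particular $u_0$ has a $z$-full suffix, and by $(*)$ all other returns use shorter cycles.

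Let $e$ be the longest $z$-periodic suffix of $u_0$. By Lemma 14 every path label divides $z^k$. By Lemma 9 it therefore suffices to prove that $z<500kn$. Suppose otherwise.

Call a closed path of the automaton **winding** if it is the projection of a closed walk in $\Omega$ containing a return through $z$. Let $x$ be a shortest winding path. Its walk visits $u_0q_1$ for each of the $z$ words $q_1$ with $|q_1|<z$ and $eq_1$ $z$-periodic. In particular $|x|\ge z>n$. Fix $q_1$, and rotate $x$ so that it starts at such a visit. Some state repeats within the first $n$ steps. So $x=\alpha t\beta$, where $t$ is a nonempty closed path and $|\alpha t|\le n$.

Let $\approx$ be the congruence generated by shortening by cycles shorter than $z$, and let $z_0$ consist of the first $z$ letters of $e$. A return through $z$ replaces $z_0e$ by $e$. Hence
$$eq_1\alpha t\beta\approx z_0^j\,eq_1\qquad\text{for some }j\ge1.$$
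The right side is $z$-periodic, so it is a normal form for $\approx$. It is obtained from the normal form of $\beta$ by prefixing the letters of $eq_1\alpha t$ one at a time. Each such step adds one letter or passes to a suffix. So the two normal forms have a common suffix of length at least $z-n$. Thus $\beta$ is divisible by the $z$-periodic word $\pi$ of length $z-n$ that ends in the same phase as $eq_1$.

The closed path $\alpha\beta$ is shorter than $x$, so it is not winding. After reading it $k$ times in $\Omega$ we are on a closed walk with label $\alpha\beta$, all of whose returns use cycles shorter than $z$. Take the shortest word on this walk, and let $u_1=u_0q'$ be its longest prefix with $eq'$ $z$-periodic. Every word on the walk is $u_1$ followed by a tail through cycles shorter than $z$. For the letters of the shortest word this follows from Lemma 6, and all further letters are removed by returns.

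The word $u_1$ has a full suffix for some cycle shorter than $z$, since either one of these tails is nonempty or a return lands on $u_1$. Let $y$ be the longest such cycle. By $(*)$ that suffix lies in $eq'$, so $y$ is the cycle of a run of $z^\omega$. By Lemma 6, the tails and returns of the walk use cycles no longer than $y$. Lemma 14 shows that $\alpha\beta$, and hence $\pi$, divides $y^k$.

As $q_1$ varies, $\pi$ ranges over all $z$-periodic words of length $z-n$. This contradicts Lemma 13. □

**Lemma 16** *Whether the path labels of a strongly connected automaton meet only finitely many classes can be decided in time polynomial in $k$ and the size of the automaton.*

**Proof.** First, edges of the reading graph are computable in polynomial time. To apply Definition 4 to a cycle $x$, one needs only the shorter cycles $y$ having a full word in $x^\omega$. These satisfy $2y<x$ by Fine and Wilf, so all conjugates of $y^2$ occur in $x^2$. The recursion thus involves only cycles of factors of $x^2$. We treat them in order of length, testing fullness by prolonging greedily.

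The **stem** of a reduced word is its shortest prefix of which the remainder is a tail. Along an edge the stem stays the same or grows. We bound the number of reduced words with a given stem.

Let $T(y)$ be the largest number of reduced words $vq$, where $v$ is a fixed word ending in a $y$-full word and $q$ is a tail through cycles no longer than $y$. Such a tail consists of a $y$-periodic continuation shorter than $y$, possibly followed by a tail through shorter cycles. The latter starts exactly where a run of its first cycle ends in $y^\omega$. Thus $T(y)\le y+\sum T(w)$, where the sum is over the runs in one period of $y^\omega$ and $w$ is the cycle of the run.

Two runs whose cycles have lengths in $(2\lambda/3,\lambda]$ start more than $\lambda/3$ apart, by Fine and Wilf. So there are at most $3y/\lambda$ such runs per period. Take $\lambda=(y/2)(2/3)^i$ for $i\ge0$. Since $T(y)=1$ for $|y|=1$, induction gives
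$$T(y)\le y+\tfrac{27}{19}\cdot3y\,(y/2)^3\le y^4\qquad(y\ge2).$$
Hence at most $|u_0|^4+1$ reduced words have the stem $u_0$.

Now explore the reading graph from a vertex $(s,\epsilon)$. Whenever a vertex with a longer stem appears, restart from that vertex. If a word of length $1500k^2n$ appears, where $n$ is the number of states, answer "infinitely many". This is correct by Lemma 15.

Otherwise some exploration ends in a set that no edge leaves and whose words all have the same stem. Every path label divides that stem, so there are only finitely many classes by Lemma 9. There are at most $1500k^2n$ restarts, and each exploration has polynomial size. □

The answer can depend on the threshold even for $k\ge4$. Take $U=(\mathtt a^4\mathtt a^*\mathtt b)^*$. At threshold 4 each of its words is equivalent to $(\mathtt a^4\mathtt b)^j$ with $j\le4$. At threshold 5, arranging the blocks $\mathtt a^4\mathtt b$ and $\mathtt a^5\mathtt b$ along Thue's cube free word [13] gives infinitely many reduced words. Note also that the bound in ③ below must grow linearly with $n$, as a universe consisting of one square free word shows.

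**Theorem 17** *Let $A$ be a finite alphabet, and let $U\subseteq A^*$ be a nonempty language accepted by a nondeterministic automaton with $n$ states.*

① *For every $k$, the class $\mathbb{RQ}_k(A)|U$ is learnable iff it is finite. For $U=A^*$ this happens iff $|A|\le1$ or $k\le1$.*

② *For $k\ge3$, it is learnable iff $U$ meets only finitely many $\sim_k$-classes.*

③ *For $k\ge4$, it is learnable iff every word of $U$ is $\sim_k$-equivalent to a word shorter than $1500k^2n$.*

④ *For $k\ge4$, its learnability is decidable in time polynomial in $k$ and the size of the automaton.*

⑤ *For $k\ge4$ and $U\in\mathbb{RQ}_k(A)$, the same algorithm decides whether $U$ has a telltale in $\mathbb{RQ}_k(A)$. If it has one, its words shorter than $1500k^2n$ form a telltale. For each such $k$, a single learner learns all members of $\mathbb{RQ}_k(A)$ that have a telltale.*

**Proof.** ① The first assertion is Lemma 2. If $|A|\le1$ or $k=0$, there are clearly only finitely many classes. For $k=1$ this is the theorem of Green and Rees [7] that finitely generated idempotent semigroups are finite. In all other cases $\mathbb{RQ}_k(A)$ contains the languages of Lemma 3.

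② Every class is regular, by Guba [8] for $k=3$ and by Lemma 9 for $k\ge4$. So $\mathbb{RQ}_k(A)|U$ is finite iff $U$ meets finitely many classes.

③ Remove the states that lie on no accepting path. Suppose $U$ meets finitely many classes. By Lemma 9 so do the path labels of each strongly connected component, since they are factors of words of $U$. An accepting path traverses each component at most once. Applying Lemma 15 to each component and adding the lengths gives the bound. The converse follows from ②.

④ By the same argument, $U$ meets finitely many classes iff the path labels of every component do. Apply Lemma 16 to each component.

⑤ Here $\mathbb{RQ}_k(A)|U$ consists of the members of $\mathbb{RQ}_k(A)$ contained in $U$. So $U$ has a telltale iff it is a finite union of classes, and by ③ each of these classes then contains a word below the bound. The learner guesses the union of the classes of the words seen so far. An automaton for this union is computable by Lemma 9, and the guess changes only when a new class appears. □

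## References

[1] Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[2] J. A. Brzozowski, K. Culik II and A. Gabrielian. Classification of noncounting events. *Journal of Computer and System Sciences*, 5:41–53, 1971.

[3] Aldo de Luca and Stefano Varricchio. On noncounting regular classes. *Theoretical Computer Science*, 100:67–104, 1992.

[4] Alair Pereira do Lago. On the Burnside semigroups $x^n=x^{n+m}$. *International Journal of Algebra and Computation*, 6:179–227, 1996.

[5] Alair Pereira do Lago and Imre Simon. Free Burnside semigroups. *RAIRO Theoretical Informatics and Applications*, 35:579–595, 2001.

[6] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114, 1965.

[7] J. A. Green and D. Rees. On semigroups in which $x^r=x$. *Proceedings of the Cambridge Philosophical Society*, 48:35–40, 1952.

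[8] Victor S. Guba. The word problem for the relatively free semigroup satisfying $T^m=T^{m+n}$ with $m\ge4$ or $m=3$, $n=1$; and the sequel for $m\ge3$. *International Journal of Algebra and Computation*, 3:125–140 and 335–347, 1993.

[9] Marcus Kracht. Counter free regular languages are not learnable. Manuscript, UCLA, 2007.

[10] Jon McCammond. The solution to the word problem for the relatively free semigroups satisfying $T^a=T^{a+b}$ with $a\ge6$. *International Journal of Algebra and Computation*, 1:1–32, 1991.

[11] Jean-Jacques Pansiot. À propos d'une conjecture de F. Dejean sur les répétitions dans les mots. *Discrete Applied Mathematics*, 7:297–311, 1984.

[12] A. N. Plyushchenko and A. M. Shur. Almost overlap-free words and the word problem for the free Burnside semigroup satisfying $x^2=x^3$. arXiv:1102.4315, 2011.

[13] Axel Thue. Über unendliche Zeichenreihen. *Kra. Vidensk. Selsk. Skrifter I. Mat.-Nat. Kl.*, (7), 1906.
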